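# LEVEL SET BOUNDEDNESS AND FULL CONVERGENCE FOR QUASI-NEWTON AND CONJUGATE GRADIENT METHODS ON CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a differentiable convex objective with minimizers, steepest descent with Armijo backtracking needs no bounded level sets, and its whole sequence converges. We show that quasi-Newton methods have neither property. We construct two convex $C^\infty$ functions of two variables, with minimizers and with Lipschitz gradients, on which the BFGS, DFP, limited memory BFGS and Polak–Ribière methods with exact line searches take steps satisfying the strong Wolfe conditions with prescribed constants. On the first function, whose level sets are unbounded, the values converge to a number larger than the minimum, from an open set of starting points. On the second, whose level sets are compact, the iterates from a suitable starting point cluster at every point of an ellipse. In contrast, we prove that the Fletcher–Reeves and Dai–Yuan methods, with their usual Wolfe conditions, drive every continuously differentiable convex function to its infimum, without bounded level sets or a Lipschitz condition. With exact searches and no sufficient decrease test, these two methods can fail as well.

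**Keywords:** Convex programming, quasi-Newton methods, conjugate gradient methods, line searches.

**AMS Classification numbers:** 90C25, 90C30, 90C53.

## §1 Introduction

Quasi-Newton and conjugate gradient methods are the standard replacements for steepest descent in unconstrained minimization. For convex objectives that are not uniformly convex, the basic results on quasi-Newton methods are due to Powell. He proved that the function values converge to the minimum for the DFP method with exact line searches [**14**], and for the BFGS method with Wolfe line searches [**15**]. Both theorems assume a bounded level set, and neither asserts convergence of the iterates when the minimizer is not unique.

For conjugate gradient methods, the standard theorems ([**1**], [**6**], [**7**], [**8**]) assume a Lipschitz gradient and conclude that a subsequence of the gradients tends to zero. To deduce that the values approach the minimum one again uses a bounded level set, because small gradients of a convex function do not by themselves imply nearly optimal values (see [**2**]).

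For steepest descent both limitations were removed by Burachik, Graña Drummond, Iusem and Svaiter [**4**]. With a suitable fixed stepsize, or with backtracking, the whole sequence converges to a minimizer whenever one exists. Kiwiel and Murty [**10**] treated quasiconvex functions. The final remarks of [**4**] name quasi-Newton and conjugate gradient methods as the practical competitors of steepest descent. Here we study how much of the result of [**4**] holds for them.

For quasi-Newton methods neither improvement is possible, already in two variables. Theorem 2 shows that Powell's two theorems become false if the bounded level set is replaced by existence of a minimizer and a global bound on the Hessian. Theorem 3 shows that, under Powell's own hypotheses, the iterates need not converge. In both examples every line search has a unique exact solution, and that solution passes the Armijo test with any constant fixed beforehand. The same examples serve for all symmetric positive definite secant updates and for the Polak–Ribière method.

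The Fletcher–Reeves and Dai–Yuan methods behave differently. Theorem 1 shows that, with the usual Wolfe conditions, their values converge to the infimum of any continuously differentiable convex function. Here the Armijo test is indispensable. Theorem 4 gives, for each $m$, a smooth convex function of $4m+6$ variables on which these methods fail with exact searches, although each iterate minimizes the function over the affine hull of the last $m+1$ iterates.

The closest earlier examples that we know are of three kinds. Gonzaga [**9**] and Bolte and Pauwels [**3**] showed that steepest descent with exact searches may have several cluster points on a convex function; the values do converge to the minimum there. Powell [**16**], Dai [**5**] and Mascarenhas [**12**] obtained failures of the Polak–Ribière and BFGS methods on nonconvex functions. Recent convex examples concern the DFP method with inexact searches [**11**] and the BFGS method on nonsmooth functions [**17**].

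Like these authors, we prescribe the iterates and gradients first and construct the function afterwards. We also use the observation, found in [**16**], that in two variables the conjugacy condition determines the search line. The new device is a block of four steps which turns the gradient slightly while changing its norm by a prescribed factor. The positive result comes from a Fejér inequality for averaged gradients, in the spirit of [**4**].

## §2 The Algorithms

Let $f:\mathbf R^n\to\mathbf R$ be convex and continuously differentiable. We write $g^k=\nabla f(x^k)$, $s^k=x^{k+1}-x^k$ and $y^k=g^{k+1}-g^k$. All our algorithms have the form

$$x^{k+1}=x^k+\lambda_kd^k,\qquad \lambda_k>0,\qquad d^0=-g^0. \tag{1}$$

They stop at a minimizer if $g^k=0$, so we consider only infinite sequences. Given $0<c_1<c_2<1$, the Wolfe conditions are the Armijo test

$$f(x^{k+1})\le f(x^k)+c_1\langle g^k,s^k\rangle \tag{2}$$

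and the curvature condition

$$\langle g^{k+1},d^k\rangle\ge c_2\langle g^k,d^k\rangle. \tag{3}$$

The strong Wolfe conditions are (2) and

$$|\langle g^{k+1},d^k\rangle|\le -c_2\langle g^k,d^k\rangle. \tag{4}$$

A search is *exact* if $\lambda_k$ minimizes $f(x^k+\lambda d^k)$ over $\lambda>0$. An exact search satisfies (3) and (4), but not necessarily (2). Conjugate gradient methods take

$$d^k=-g^k+\beta_kd^{k-1}\qquad(k\ge1). \tag{5}$$

**Algorithm A** (Fletcher–Reeves type). Use (5) with $0\le\beta_k\le\|g^k\|^2/\|g^{k-1}\|^2$, and steps satisfying (2) and (4) with $c_2<1/2$.

**Algorithm B** (Dai–Yuan type). Use (5) with $0\le\beta_k\le\|g^k\|^2/\langle y^{k-1},d^{k-1}\rangle$, and steps satisfying (2) and (3).

The upper bounds give the two classical methods, and smaller values allow restarts and hybrid formulas. By Proposition 1 below the $d^k$ are descent directions, so admissible steps exist when $f$ is bounded below.

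**Algorithm C** (conjugate directions). Use exact searches and, for $k\ge1$, any descent direction such that

$$\langle y^{k-1},d^k\rangle=0. \tag{6}$$

**Algorithm D** (exact Fletcher–Reeves). Use exact searches and (5) with $\beta_k=\|g^k\|^2/\|g^{k-1}\|^2$.

**Example 1:** Let $d^k=-H_kg^k$, where $H_0=I$ and $H_k$ is symmetric positive definite with $H_ky^{k-1}=s^{k-1}$. After an exact search, $\langle y^{k-1},d^k\rangle=-\langle s^{k-1},g^k\rangle=0$. Hence the BFGS and DFP methods, their convex combinations, and their self-scaling and limited memory versions (see [**13**]) are instances of Algorithm C when the searches are exact.

**Example 2:** With (5) and exact searches, $\langle g^k,d^k\rangle=-\|g^k\|^2$, so that $\langle y^{k-1},d^{k-1}\rangle=\|g^{k-1}\|^2$. The Dai–Yuan method then reduces to Algorithm D. The Polak–Ribière and Hestenes–Stiefel formulas both become $\beta_k=\langle g^k,y^{k-1}\rangle/\|g^{k-1}\|^2$, and give an instance of Algorithm C.

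## §3 Preliminary Results

The first proposition puts Algorithms A and B in a common form. The estimates in its proof come from [**1**], [**6**] and [**7**].

**Proposition 1.** *For Algorithms A and B there exist $\sigma>0$, positive multiples $\hat d^k$ of $d^k$, and numbers $\mu_k\in[0,1]$ and $a_k\ge\sigma/\|g^k\|^2$, with $\mu_0=0$, such that*

$$\hat d^k=\mu_k\hat d^{k-1}-a_kg^k,\qquad \sigma\le-\langle g^k,\hat d^k\rangle\le2. \tag{7}$$

*Moreover, if $A_0=a_0$ and $A_k=\mu_kA_{k-1}+a_k$, then $\|\hat d^k\|^2\le4A_k$.*

**Proof:** For Algorithm A take $a_k=\|g^k\|^{-2}$, $\hat d^k=a_kd^k$ and $\mu_k=\beta_k\|g^{k-1}\|^2/\|g^k\|^2$. Put $t_k=-\langle g^k,\hat d^k\rangle$. Then $t_0=1$, and (4) gives $|t_k-1|\le c_2t_{k-1}$. By induction $1-2c_2\le t_k\le2$, so we take $\sigma=1-2c_2$.

For Algorithm B put $\gamma_k=-\langle g^k,d^k\rangle$ and assume $\gamma_{k-1}>0$. By (3), $\langle y^{k-1},d^{k-1}\rangle=\langle g^k,d^{k-1}\rangle+\gamma_{k-1}>0$. The bound on $\beta_k$ yields

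$$\gamma_k=\|g^k\|^2-\beta_k\langle g^k,d^{k-1}\rangle\ge\beta_k\gamma_{k-1}.$$

Hence $\gamma_k>0$, whether $\beta_k$ vanishes or not. Using (3) again,

$$\gamma_k\le\|g^k\|^2+c_2\beta_k\gamma_{k-1}\le\|g^k\|^2+c_2\gamma_k.$$

We take $a_k=1/\gamma_k$, $\hat d^k=a_kd^k$, $\mu_k=\beta_k\gamma_{k-1}/\gamma_k$ and $\sigma=1-c_2$.

In both cases, squaring $\hat d^k+a_kg^k=\mu_k\hat d^{k-1}$ gives $\|\hat d^k\|^2\le\mu_k\|\hat d^{k-1}\|^2+4a_k$. The last assertion follows by induction. ∎

Next we construct a smooth convex function from prescribed data. For $i\ge i_0$ consider points $x^i$, nonzero vectors $g^i$ and real numbers $\varphi_i$. Consider also subspaces $V_i\subseteq\mathbf R^n$, with orthogonal projections $P_i$. Define

$$\ell_i(x)=\varphi_i+\langle g^i,x-x^i\rangle,\qquad E(i,j)=\varphi_j-\ell_i(x^j),\qquad G_i=\sup_{j\ge i}\|g^j\|.$$

**Proposition 2.** *Suppose that $z\in\mathbf R^n$, $f^*\in\mathbf R$ and numbers $0<e_i\le G_i$ satisfy the following conditions, where $R_i=G_i/e_i$.*

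*H1) $E(i,j)\ge4(e_i+e_j)$ for $i\ne j$, and for each $i$ there is $\zeta_i>0$ with $E(i,j)\ge\zeta_i\|x^j-x^i\|$ for all $j$.*

*H2) $\varphi_i\ge f^*+4e_i$ and $\ell_i(z)\le f^*-2e_i$ for all $i$.*

*H3) $\sum_iG_i^2/e_i<\infty$.*

*H4) Either (a) $\ell_i(z)\to-\infty$, or (b) for each integer $q\ge1$ there is $C_q$ such that $\sum_{j\ge i}e_jR_j^q\le C_qe_iR_i^q$ for all $i$.*

*Then there exist a convex $C^\infty$ function $f$ with Lipschitz gradient and $\min f=f(z)=f^*$, and numbers $\alpha_i,\rho_i>0$, such that*

$$f(x)=\ell_i(x)+\alpha_i\Big(\sqrt{1+\|P_i(x-x^i)\|^2}-1\Big)\qquad\text{for }\|x-x^i\|\le\rho_i. \tag{8}$$

*If $\{R_i\}$ is bounded, $\rho_i$ can be taken independent of $i$.*

**Proof:** Choose $0<\alpha_i\le\min\{G_i,\zeta_i/2\}$ with $\alpha_i\|z-x^i\|\le e_i$, and let $h_i$ be the right hand side of (8). This function is convex and satisfies $\ell_i\le h_i\le\ell_i+\alpha_i\|\cdot-x^i\|$. Also $\|\nabla h_i\|\le2G_i$, and its derivatives of each higher order are $O(G_i)$ uniformly on $\mathbf R^n$. By H1 and H2,

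$$h_i(z)+e_i\le f^*,\qquad h_i(x^i)-h_j(x^i)\ge\tfrac12E(j,i)\ge2(e_i+e_j)\quad(j\ne i). \tag{9}$$

Fix a convex $C^\infty$ function $\chi$ with $\chi(t)=\max\{t,0\}$ for $|t|\ge1$, and put

$$S_i(a,b)=b+e_i\chi\big((a-b)/e_i\big).$$

The function $S_i$ is convex and nondecreasing in each variable. It equals $\max\{a,b\}$ when $|a-b|\ge e_i$, and it always lies between $\max\{a,b\}$ and $\max\{a+e_i,b\}$.

For each $M$, define $F^M_{M+1}\equiv f^*$ and $F_i^M=S_i(h_i,F^M_{i+1})$ for $i=M,\dots,i_0$. These functions are convex and smooth, and they are nondecreasing in $M$. Their limits $F_i$ satisfy $F_i=S_i(h_i,F_{i+1})$ and

$$\max\Big\{f^*,\sup_{j\ge i}h_j\Big\}\le F_i\le\max\Big\{f^*,\sup_{j\ge i}(h_j+e_j)\Big\}\le f^*+2G_i\|\cdot-z\|. \tag{10}$$

Let $f=F_{i_0}$. It is convex and $\min f=f(z)=f^*$.

Consider a point at which $h_i\ge f^*+e_i$ and $h_i\ge h_j+e_i+e_j$ for all $j\ne i$. There $F_{i+1}\le h_i-e_i$ by (10), so $F_i=h_i$. Then $F_j=h_i$ successively for $j=i-1,\dots,i_0$. By (9) and H2, the assumed inequalities hold within distance $e_i/(4G_{i_0})$ of $x^i$. If all $R_j\le R$, they also hold within distance $1/(2R)$. This proves (8).

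The gradient of $F_i^M$ is a convex combination of $\nabla h_i$ and $\nabla F^M_{i+1}$, so its norm is at most $2G_i$. Differentiating again gives, in supremum norms,

$$\|D^2F_i^M\|\le\|D^2F^M_{i+1}\|+O(G_i^2/e_i).$$

By H3 the Hessians of $F^M_{i_0}$ are bounded uniformly in $M$. Hence $f$ has a Lipschitz gradient.

It remains to prove smoothness. In case (a), $h_j+e_j\to-\infty$ uniformly on bounded sets. On any ball, $F_j\equiv f^*$ for large $j$, so $f$ is a finite composition of smooth functions there.

In case (b) we show by induction on $q$ that $\|D^qF_i^M\|=O(e_iR_i^q)$, uniformly in $i$ and $M$. The case $q=1$ has been proved. If the bound holds for all orders $l<q$, then (b) and $R_i\ge1$ give $\|D^l(h_i-F^M_{i+1})\|=O(e_iR_i^l)$ for these orders. By the chain rule,

$$D^qF_i^M=(1-\chi')D^qF^M_{i+1}+\chi'D^qh_i+O(e_iR_i^q),$$

where $0\le\chi'\le1$. Summing over the indices and using (b) completes the induction. By the Arzelà–Ascoli theorem, $f$ is of class $C^\infty$. ∎

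By (8), $f(x^i)=\varphi_i$ and $\nabla f(x^i)=g^i$. If $g^i$ is orthogonal to $V_i$, then $x^i$ is the unique minimizer of $f$ on $x^i+V_i$.

## §4 Analysis of two constructions

We begin with planar data for Algorithm C. The indices are grouped in blocks $\{4p,\dots,4p+3\}$, $p\ge N$, where $N$ will be large. The index $4p+3$ is called *long*, and the other three are called *short*.

Take positive sequences such that $\varepsilon_p\downarrow0$, $\varepsilon_{p+1}/\varepsilon_p\to1$, $X_{p+1}/X_p\to1$ and $\nu_p\to\nu$, with $\nu_p\in[4,6]$. Define angles by $\theta_{4N}=0$ and $\theta_{k+1}=\theta_k+\Delta_k$, where

$$(\Delta_{4p},\Delta_{4p+1},\Delta_{4p+2},\Delta_{4p+3})=\varepsilon_p\,(2,\,2,\,-3,\,\nu_p).$$

Thus

$$\theta_{4p}<\theta_{4p+3}<\theta_{4p+1}<\theta_{4p+2}<\theta_{4p+4}. \tag{11}$$

Starting from $w_{4N}>0$, define $w_k$ by

$$w_k\sin\Delta_k=w_{k-1}\sin(\Delta_{k-1}+\Delta_k). \tag{12}$$

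For large $N$ all $w_k$ are positive. Write $W_p=w_{4p}$. From (12),

$$\frac{(w_{4p+1},\,w_{4p+2},\,w_{4p+3})}{W_p}\longrightarrow\Big(2,\ \frac23,\ \frac23\Big(1-\frac3\nu\Big)\Big). \tag{13}$$

Also $W_{p+1}/W_p=K_p(\nu_p)$, where the continuous functions $K_p$ depend only on $\varepsilon_p$ and $\varepsilon_{p+1}$, and converge uniformly on $[4,6]$ to the strictly increasing function

$$K(t)=\frac{(t-3)(t+2)}{3t}. \tag{14}$$

We assume that $\{W_p\}$ is decreasing.

Let $u(\theta)=(\cos\theta,\sin\theta)$ and $v(\theta)=(-\sin\theta,\cos\theta)$. Given $\eta\in(0,1)$, put

$$g^k=w_ku(\theta_k),\qquad s^k=x^{k+1}-x^k=\xi_kv(\theta_{k+1}),$$

where

$$\xi_{4p}=\xi_{4p+1}=\eta X_p,\qquad \xi_{4p+2}=-\eta^2X_p,\qquad X_p\le\xi_{4p+3}\le2X_p. \tag{15}$$

Then $\langle g^i,s^k\rangle=-w_i\xi_k\sin(\theta_{k+1}-\theta_i)$. In particular $\delta_k:=-\langle g^k,s^k\rangle>0$, and (12) gives

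$$\langle g^{k+1},s^k\rangle=0,\qquad\langle g^k-g^{k-1},s^k\rangle=0. \tag{16}$$

These are the equations of exactness and conjugacy. Finally, fix $c\in[1/2,1)$, assume $\sum\delta_k<\infty$, and put $\varphi_k=c\sum_{j\ge k}\delta_j$.

**Proposition 3.** *If $\eta$ is small enough in terms of $c$, and $N$ is large enough, then*

$$E(i,j)\ge\frac{1-c}{16}\sum_{k=\min\{i,j\}}^{\max\{i,j\}-1}\big(\delta_k+|\langle g^i,s^k\rangle|\big) \tag{17}$$

*whenever the angles with indices between $i$ and $j$, inclusive, lie in an interval of length one.*

**Proof:** Fix $i$ and $j$, and for $k$ in the range of the sum put

$$\Gamma_k=-\frac{\langle g^i,s^k\rangle}{\delta_k}=\frac{w_i\sin(\theta_{k+1}-\theta_i)}{w_k\sin\Delta_k},\qquad M_k=\delta_k(1+|\Gamma_k|).$$

Then $E(i,j)$ is the sum of the terms $\delta_k(\Gamma_k-c)$ if $j>i$, and of the terms $\delta_k(c-\Gamma_k)$ if $j<i$. Each term is at least $-M_k$.

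Call $k$ *good* if either $k\ge i$ and $\Gamma_k\ge1$, or $k<i$ and $\Gamma_k\le1/3$. The term of a good index is at least $(1-c)M_k/4$. Below, $C$ denotes absolute constants.

a) *Every long index $k=4p+3$ is good.* If $k<i$, then $\theta_i\ge\theta_{k+1}$ by (11), so $\Gamma_k\le0$. If $i=k$ or $i=k-1$, then $\Gamma_k=1$ by (16). For $i=4p+1$, we have $w_{4p+1}>w_{4p+2}$ and $\theta_{4p+1}<\theta_{4p+2}$, so comparison with the case $i=4p+2$ gives $\Gamma_k>1$.

Finally let $i\le4p$. Then $\theta_i\le\theta_{4p}$. By (13) and monotonicity of $\{W_p\}$, we have $w_i\ge(1-o(1))w_k$, uniformly as $N\to\infty$. Hence $\Gamma_k\ge(1-o(1))(1+1/\nu)>1$.

b) *Short indices in the block of $i$.* The indices $k=i,i+1$ have $\Gamma_k=1$, and $k=i-1$ has $\Gamma_k=0$. For $(i,k)=(4p+2,4p)$ we have $\Gamma_k<0$. For $i=4p+3$ and $k=4p,\,4p+1$, the limits of $\Gamma_k$ are $(1-3/\nu)/3$ and $(1-3/\nu)/2$, both at most $1/4$. All these indices are good.

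The only remaining case is $(i,k)=(4p,4p+2)$. In that case (15) gives

$$M_k\le C\eta^2W_pX_p\varepsilon_p\le C\eta M_i.$$

c) *Short indices $k'$ outside the block of $i$.* Let $k=4p+3$ be the long index preceding $k'$ if $k'>i$, and the one following $k'$ if $k'<i$. Then $k$ occurs in the sum and $|k-k'|\le3$. By (13)–(15),

$$|\xi_{k'}|\le2\eta\xi_k,\qquad\delta_{k'}\le C\eta\delta_k,\qquad|\theta_{k'+1}-\theta_{k+1}|\le C\varepsilon_p.$$

Consequently $M_{k'}\le C\eta(M_k+w_i\xi_k\varepsilon_p)$.

If $k\ge i$, then $\theta_{k+1}-\theta_i\ge\varepsilon_p$, so $w_i\xi_k\varepsilon_p\le C|\langle g^i,s^k\rangle|$. If $k<i$, then $w_i\le Cw_k$, so $w_i\xi_k\varepsilon_p\le C\delta_k$. In both cases $M_{k'}\le C\eta M_k$.

Let $\Sigma$ be the sum of $M_k$ over the good indices. Each good index is used at most three times in (b) and (c), so the sum of $M_k$ over the other indices is at most $3C\eta\Sigma$. If $3C\eta\le(1-c)/8$, then $E(i,j)\ge(1-c)\Sigma/8$, while the sum of all the $M_k$ is at most $2\Sigma$. This proves (17). ∎

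The second construction supplies directions for Algorithm D.

**Proposition 4.** *For each $m\ge1$ there exist $N\ge1$ and vectors $\hat d^k\in\mathbf R^{4m+6}$, $k\ge N$, with the following properties, where $r^N=\hat d^N$ and $r^k=\hat d^k-\hat d^{k-1}$ for $k>N$.*

*i) $4^{-k}\|\hat d^k\|$ and $4^{-k}\|r^k\|$ are bounded above and bounded away from zero.*

*ii) $\langle r^k,\hat d^j\rangle=0$ if $1\le k-j\le m$, and $\langle r^k,\hat d^j\rangle<0$ if $k-j=m+1$.*

*iii) $\langle r^k,\hat d^j\rangle\ge4^j$ if $j\ge k$.*

**Proof:** Put $L=2m+3$. For $q=3,4$, let $\kappa_q$ be the $L$-periodic function on the integers with $\kappa_q(i)=q^{-|i|}$ for $|i|\le m+1$. The $L\times L$ matrices $(\kappa_q(j-k))$ are symmetric and strictly diagonally dominant, hence positive definite. The function

$$Q_q(i)=\kappa_q(i)-\kappa_q(i+1)/q$$

vanishes for $-(m+1)\le i\le-1$ and is positive for $0\le i\le m+1$.

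For an $L$-periodic function $b$, put $B_1(i)=b(i)-b(i+1)/4$ and $B_2(i)=b(-i)-b(-i-1)/3$. Starting with $b(0)=0$, choose $b(\pm l)$ successively for $l=1,\dots,m+1$ so that

$$B_2(-l)=4^l,\qquad B_1(-l)=\begin{cases}-3^l,&l\le m,\\-2\cdot3^l,&l=m+1.\end{cases}$$

For large $\Lambda$ there are $L$-periodic sequences $u^j,v^j\in\mathbf R^{2L}$ with

$$\langle u^j,u^k\rangle=\kappa_4(j-k),\qquad\langle v^j,v^k\rangle=\Lambda\kappa_3(j-k),\qquad\langle v^j,u^k\rangle=b(j-k),$$

because the prescribed Gram matrix is then positive definite.

Define $\hat d^k=4^ku^k+3^kv^k$. Property (i) holds for large $N$. For $k>N$ and $i=j-k$,

$$\langle r^k,\hat d^j\rangle=4^{k+j}Q_4(i)+\Lambda3^{k+j}Q_3(i)+12^k\big(3^iB_1(i)+4^iB_2(i)\big). \tag{18}$$

Suppose $i=tL-l$ with $1\le l\le m+1$. Then (18) equals $12^k(4^{tL}-3^{tL})$ if $l\le m$, and $12^k(4^{tL}-2\cdot3^{tL})$ if $l=m+1$. Taking $t=0$ gives (ii). For $t\ge1$ both expressions are at least $12^k4^{tL}/2\ge4^j$, because $(4/3)^L>4$.

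For the remaining $i\ge0$, expression (18) is at least $4^j(C^{-1}4^k-C3^k)$, with $C$ independent of $j$, $k$ and $N$. Since $\kappa_4$ is positive, the same bound with $k=N$ holds for $\langle\hat d^N,\hat d^j\rangle$, $j\ge N$. This proves (iii) for large $N$. ∎

## §5 Convergence Analysis

**Theorem 1.** *Let $f$ be convex and continuously differentiable. Every infinite sequence generated by Algorithm A or B satisfies $f(x^k)\to\inf f$.*

**Proof:** The values decrease. If the assertion fails, there are $z$ and $\varepsilon>0$ with $f(x^k)\ge f(z)+\varepsilon$ for all $k$. By convexity,

$$\langle g^k,x^k-z\rangle\ge\varepsilon. \tag{19}$$

With the notation of Proposition 1, write $s^k=\tau_k\hat d^k$. By (2) and (7), $\sum\tau_k<\infty$. Put $\bar d^k=\hat d^k/A_k$ and $q_k=\mu_kA_{k-1}/A_k\in[0,1)$. Then

$$\bar d^k=q_k\bar d^{k-1}-(1-q_k)g^k. \tag{20}$$

We claim that $\sum(1-q_k)=\infty$. Otherwise the inequalities $q_kA_k\le A_{k-1}$ show that $\{A_k\}$ is bounded. Then $\{\hat d^k\}$ is bounded, so $\{x^k\}$ converges and $\{g^k\}$ is bounded. But then $1-q_k=a_k/A_k$ is bounded away from zero, a contradiction.

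Let $\psi_k=\langle\bar d^k,x^k-z\rangle+\varepsilon$. From (19), (20) and $\|\hat d^{k-1}\|^2\le4A_{k-1}$ we obtain $\psi_k\le q_k(\psi_{k-1}+4\tau_{k-1})$. For $k>k_0$ it follows that

$$\psi_k\le|\psi_{k_0}|\prod_{k_0<j\le k}q_j+4\sum_{j\ge k_0}\tau_j.$$

The product tends to zero by the claim. Since $k_0$ is arbitrary, $\limsup\psi_k\le0$. For all large $k$ we therefore have the Fejér inequality

$$\|x^{k+1}-z\|^2-\|x^k-z\|^2\le\tau_kA_k(2\psi_k-2\varepsilon+4\tau_k)\le-\varepsilon\tau_kA_k.$$

Hence $\sum\tau_kA_k<\infty$. Since $\|s^k\|\le2\tau_k\sqrt{A_k}\le\tau_k(1+A_k)$, the sequence $\{x^k\}$ converges.

Let $\bar g=\lim g^k$, which is nonzero by (19). By (20) and the claim, $\bar d^k\to-\bar g$. Passing to the limit in (3), with $\bar d^k$ in place of $d^k$, gives $-\|\bar g\|^2\ge-c_2\|\bar g\|^2$. This is impossible. ∎

Before treating Algorithm C we deal with its initial direction. If $\delta=-\langle g,s\rangle>0$, the matrix

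$$H=I-gg^t/\|g\|^2+ss^t/\delta$$

is positive definite and satisfies $Hg=-s$. The substitution $x=H^{1/2}x'$ makes $s$ the direction of steepest descent at a point with gradient $g$. It preserves exactness, (2) and (6). In the next two proofs we may therefore start with the direction $s^{4N}$.

We write $a\asymp b$ when $a/b$ lies between positive constants independent of the indices and of $N$.

**Theorem 2.** *For every $c_1\in(0,1)$ there exist a convex $C^\infty$ function $f:\mathbf R^2\to\mathbf R$, with Lipschitz gradient and with attained minimum $-1$, and a nonempty open set $U$ such that, for every instance of Algorithm C and every $x^0\in U$:*

*i) each line search has a unique solution, which satisfies (2);*

*ii) $f(x^k)\to0$, $g^k\to0$ and $\|x^k\|\to\infty$.*

**Proof:** Choose $c\in[1/2,1)$ with $c>c_1$. In the planar construction take $\varepsilon_p=p^{-2}$ and $\xi_{4p+3}=X_p=p^2$.

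By (14), $K(5)<1<K(6)$. For large $p$ we can therefore choose $\nu_p\in(5,6)$ with $K_p(\nu_p)=(p/(p+1))^{3/2}$. These numbers converge to the unique solution of $K(\nu)=1$ in $[5,6]$. Starting with $W_N=N^{-3/2}$, we get $W_p=p^{-3/2}$.

Fix $\eta$ and $N$ as in Proposition 3, with $N$ so large that all angles lie in $[0,1]$. Then (17) holds for all $i,j$. For $k$ in block $p$,

$$\delta_k\asymp G_k\asymp p^{-3/2}. \tag{21}$$

In particular $\sum\delta_k<\infty$, as the construction requires, and $\varphi_k\downarrow0$.

We verify the hypotheses of Proposition 2 with $f^*=-1$ and $e_k=\omega W_p$, where $\omega>0$ is small. By (21), H3 holds and $\{R_k\}$ is bounded. The term $\delta_{\min\{i,j\}}$ in (17) gives the first part of H1.

For fixed $i$, the numbers $\sin(\theta_{k+1}-\theta_i)$ have a positive limit. Thus $\delta_k+|\langle g^i,s^k\rangle|$ is at least a positive multiple of $\|s^k\|$, with a factor independent of $k$. By (17), this gives the second part of H1.

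Now let $i$ belong to a late block $p$, and let $k=4p'+3$ with $p/3\le p'\le p/2$. Then $\theta_i-\theta_{k+1}\asymp1/p$ and $\xi_k\asymp p^2$, so $|\langle g^i,s^k\rangle|\asymp p^{-1/2}$. There are about $p/6$ such indices. By (17), $E(i,4N)\to\infty$, that is, $\ell_i(x^{4N})\to-\infty$.

Since $\langle g^i,u(0)\rangle>0$ for every $i$, the point $z=x^{4N}-tu(0)$ satisfies H2 and H4(a) when $t$ is large. Apply Proposition 2 with $V_{4N}=\{0\}$ and $V_{k+1}=\mathbf Rs^k$. It gives a function $f$ and a common radius $\rho$.

Start at $x^{4N}+b$, where $\|b\|<\rho$. Define $b^{4N}=b$ and $b^{k+1}=b^k-P_{k+1}b^k$. Then $\|b^k\|\le\|b\|$ and $P_kb^k=0$, so (8) gives

$$\nabla f(x^k+b^k)=g^k,\qquad f(x^k+b^k)=\varphi_k+\langle g^k,b^k\rangle. \tag{22}$$

We show by induction that the iterates are $x^k+b^k$. By (16), $s^k$ is orthogonal to the nonzero vector $g^k-g^{k-1}$. In the plane, (6) therefore forces the search line to be $x^k+b^k+\mathbf Rs^k$. This line contains $x^{k+1}+b^{k+1}$. By (16) and (22), the derivative of $f$ along the line vanishes at that point. By (8), the restriction of $f$ to the line is strictly convex near it. Hence it is the unique minimizer on the line.

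The decrease of $f$ in this step is at least $c\delta_k-2G_k\|b\|$, while (2) asks for at most $c_1(\delta_k+G_k\|b\|)$. By (21), condition (2) holds for all $k$ once $\|b\|$ is small enough.

Finally, (22) shows that the values and the gradients tend to zero. A cluster point would be a minimizer with value $0$, so the iterates have no cluster point. ∎

**Theorem 3.** *For every $c_1\in(0,1)$ there exist a convex $C^\infty$ function $f:\mathbf R^2\to\mathbf R$, with Lipschitz gradient and compact level sets, and a point $x^0$ such that, for every instance of Algorithm C:*

*i) each line search has a unique solution, which satisfies (2);*

*ii) the set of cluster points of $\{x^k\}$ is a nondegenerate ellipse.*

**Proof:** Choose $c$ as before, and take $\varepsilon_p=1/p$, $\nu_p=4$ and $X_p=4/p$. Since $K(4)=1/2$, we may assume that $1/3\le W_{p+1}/W_p\le2/3$.

The short steps are fixed by (15). We choose the long ones so that the iterates wind around the unit circle. Put $\vartheta_p=\theta_{4p}$, so that $\vartheta_{p+1}-\vartheta_p=5/p$. Put also $\bar s^p=s^{4p}+s^{4p+1}+s^{4p+2}$. With absolute implied constants,

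$$\|\bar s^p\|=O(\eta/p),\qquad\langle u(\vartheta_{p+1}),\bar s^p\rangle=O(\eta/p^2).$$

Define

$$x^{4p}=\Big(1+\frac1p\Big)u(\vartheta_p)+t_pv(\vartheta_p),$$

where $t_p$ is determined by $\langle u(\vartheta_{p+1}),x^{4p}+\bar s^p\rangle=1+1/(p+1)$. This equation reads

$$\Big(1+\frac1p\Big)\cos\frac5p+t_p\sin\frac5p+O\Big(\frac{\eta}{p^2}\Big)=1+\frac1{p+1},$$

and gives $t_p=(23/10+O(\eta))/p+O(p^{-2})$.

The points $x^{4p+3}=x^{4p}+\bar s^p$ and $x^{4p+4}$ have the same component along $u(\vartheta_{p+1})$. So $x^{4p+4}-x^{4p+3}=\xi_{4p+3}v(\vartheta_{p+1})$, where

$$\xi_{4p+3}=t_{p+1}+\Big(1+\frac1p\Big)\sin\frac5p-t_p\cos\frac5p+O\Big(\frac\eta p\Big)=\frac{5+O(\eta)}p+O(p^{-2}).$$

Thus (15) holds for small $\eta$ and large $N$. Fix $\eta$ also small enough for Proposition 3. For $k$ in block $p$ we have $G_k\asymp W_p$ and $\varphi_k\asymp\delta_k\asymp W_p/p^2$. Moreover,

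$$\|x^k\|=1+\frac1p+O(p^{-2}),\qquad\langle u(\theta_k),x^k\rangle=1+\frac1p+O(p^{-2}). \tag{23}$$

Let $i\ne j$ belong to blocks $p$ and $p'$, respectively. For large $N$ there are three possibilities.

a) Neither of $p,p'$ exceeds $11/10$ times the other. The intervening angles then lie in an interval of length one, and (17) applies.

b) $p'>11p/10$. By (23),

$$E(i,j)\ge-\varphi_i+w_i\big(\langle u(\theta_i),x^i\rangle-\|x^j\|\big)\ge\frac{w_i}{20p}.$$

c) $p>11p'/10$. All points have norm at most $2$, and $W_p/W_{p'}\le(2/3)^{p'/10}$. Hence

$$E(i,j)\ge\varphi_j-\varphi_i-4w_i\ge\varphi_j/2.$$

In each case the first part of H1 holds with $e_k=\omega W_p/p^2$ and $\omega>0$ small. The second part follows because the points are bounded. Take $f^*=0$ and $z=0$. Then H2 follows from (23). Since $R_k\asymp p^2$ and $W_p$ decreases geometrically, H3 and H4(b) hold.

Apply Proposition 2 with the same subspaces as in Theorem 2. The induction in that proof, with $b=0$, shows that Algorithm C generates $\{x^k\}$ and that its searches have unique solutions. Condition (2) holds because $f(x^k)-f(x^{k+1})=c\delta_k$.

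The angles $\theta_k$ tend to infinity with increments tending to zero. By (23), $x^k-u(\theta_k)\to0$, so the cluster points form the unit circle. The initial change of variables turns this circle into an ellipse. Finally, $f\ge\ell_i$ for all $i$, and finitely many of the $g^i$ positively span the plane. Hence the level sets of $f$ are compact. ∎

**Theorem 4.** *For every $m\ge1$ there exist a convex $C^\infty$ function $f:\mathbf R^{4m+6}\to\mathbf R$, with Lipschitz gradient and with attained minimum $-1$, and a starting point for which Algorithm D satisfies $f(x^k)\to0$. Each iterate $x^k$ is the unique minimizer of $f$ on the affine hull of $x^k$ and its $m$ predecessors (or all of its predecessors, if there are fewer).*

**Proof:** Take the vectors of Proposition 4 and put

$$g^k=-r^k/\|r^k\|^2,\qquad\varphi_k=4^{-k},\qquad x^N=0,\qquad x^{k+1}=x^k+\tau_k\hat d^k.$$

By property (ii), $\langle g^k,\hat d^k\rangle=-1$. The vectors $d^k=\|g^k\|^2\hat d^k$ satisfy $d^N=-g^N$ and the Fletcher–Reeves recursion.

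Also by (ii), $\langle g^{k+m+1},\hat d^k\rangle>0$. We can therefore choose $\tau_k\ge2$ recursively so that, with $i=k+m+1$,

$$\tau_k\langle g^i,\hat d^k\rangle\ge i+\sum_{N\le l<k}\tau_l|\langle g^i,\hat d^l\rangle|.$$

Then $E(i,j)\ge i$ for $j\le i-m-1$. For $i-m\le j<i$, orthogonality gives $E(i,j)=\varphi_j-\varphi_i\ge\frac34\,4^{-j}$. For $j>i$, property (iii) gives

$$E(i,j)\ge\frac12\sum_{k=i}^{j-1}\tau_k|\langle g^i,\hat d^k\rangle|\ge1.$$

By (i) and (iii), the last sum is at least a positive multiple of $\|x^j-x^i\|$, with a factor independent of $j$.

Thus H1 and H3 hold with $e_k=\omega4^{-k}$ and $\omega>0$ small. Furthermore $\ell_i(x^N)\to-\infty$. If $\bar d$ is a cluster point of $\{4^{-j}\hat d^j\}$, then $\langle g^i,\bar d\rangle<0$ for every $i$, by (iii). So H2 and H4(a) hold with $f^*=-1$ and $z=t\bar d$, for large $t$.

Apply Proposition 2 with $V_k$ spanned by the $\hat d^j$ with $\max\{N,k-m\}\le j<k$. Since $g^k$ is orthogonal to $V_k$, the point $x^k$ is the unique minimizer of $f$ on $x^k+V_k$. In particular, Algorithm D started at $x^N$ generates this sequence. ∎

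**Corollary 1.** *If $m\ge2$, the same sequence is generated, with exact searches, by the Dai–Yuan, Polak–Ribière and Hestenes–Stiefel methods. It is also generated by the limited memory BFGS method with between $1$ and $m-1$ stored pairs and with initial matrices proportional to $I$.*

**Proof:** By Proposition 4(ii), $g^k$ is orthogonal to the preceding $m$ steps and to the preceding $m-1$ gradients. Hence all the formulas in Example 2 agree.

For the limited memory method, $g^k$ is orthogonal to every stored $s^j$, and to every stored $y^j$ except $y^{k-1}$. The product form of the BFGS update then shows that $H_kg^k$ is a positive multiple of

$$g^k-\frac{\langle g^k,y^{k-1}\rangle}{\langle s^{k-1},y^{k-1}\rangle}\,s^{k-1}.$$

So $-H_kg^k$ points along the Hestenes–Stiefel direction. ∎

## §6 Final Remarks

The functions in Theorems 2, 3 and 4 satisfy all the hypotheses of [**4**]. On each of them, steepest descent with a small constant stepsize converges to a minimizer from every starting point. On the function of Theorem 2, Algorithms A and B approach the minimum value, while the BFGS and Polak–Ribière methods with exact searches, started in $U$, do not.

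The steps in Theorems 2 and 3 are exact and satisfy (2), so they satisfy the strong Wolfe conditions for every $c_2$. No choice of Wolfe constants can therefore remove the boundedness hypothesis from [**15**], or strengthen its conclusion to convergence of the iterates. We do not claim that every implementation of a Wolfe search selects these steps.

The dimension two in these examples is the smallest possible, since one exact search solves a problem in one variable. We have not tried to minimize the dimension in Theorem 4. Theorem 1 concerns function values only, and we leave open whether the whole sequence generated by Algorithm A or B converges whenever a minimizer exists.
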